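# Minimax Transfer Learning for High-Dimensional Generalized Linear Models with Heavy Tails and Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auxiliary studies can improve the estimation of a sparse generalized linear model (GLM), but the existing minimax theory is built on light tails. We determine the minimax rate when the responses have only a moment of order $\alpha\in(1,2]$ and a fraction of the data is contaminated. The designs may differ across studies, and the contrasts may be $\ell_q$-sparse for any $q\in[0,1]$.

With finite variance, an algorithm running in nearly linear time attains the sub-Gaussian rate of Li, Zhang, Cai and Li (2024), without their restrictions on the sparsity and the similarity level. This covers Poisson regression with unbounded covariates, for which they left the rate open. With infinite variance, the rate has a new exponent that depends on both $\alpha$ and $q$. We also show that no estimator adapts to both the moment order and the similarity level, and we find the additive price of not knowing them.

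**Keywords:** Count data, infinite variance, minimax rate, multi-source learning, robust estimation.

## 1 Introduction

GLMs are often fitted to outcomes such as sequencing counts, hospital visits and medical costs. These outcomes are skewed and heavy-tailed, and records assembled from several studies tend to contain gross errors. They also arise in small studies, where information from related populations is most needed. It is therefore natural to ask how much can be transferred when the tails are heavy.

We consider a target study, indexed by $k=0$, and $K$ auxiliary studies. Study $k$ has $n_k$ observations of $(x,y)\in\mathbb R^p\times\mathbb R$, and $N=\sum_{k=0}^Kn_k$. Its uncontaminated distribution $P_k$ satisfies
$$\mathbb E_k[y\mid x]=\dot\psi(x^\top w^{(k)}),\qquad w^{(k)}=\beta+\delta^{(k)},\qquad \delta^{(0)}=0, \tag{1}$$
where $\psi$ is known, convex and differentiable. We wish to estimate $\beta$ when $\|\beta\|_0\le s$ and $\max_k\|\delta^{(k)}\|_q\le h$ for some $q\in[0,1]$.

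The main theorem of Li et al. (2024), Theorem 3.1 in the preprint, bounds the squared $\ell_2$-error by a multiple of
$$\frac{s\log p}{N}+T_{n_0,q}\wedge h^2,\qquad T_{n,q}=\begin{cases}h\log p/n,&q=0,\\ h^q(\log p/n)^{1-q/2},&q\in(0,1].\end{cases} \tag{2}$$
It assumes sub-Gaussian designs, sub-Gaussian errors, a bounded $\ddot\psi$, and
$$s\log p\lesssim n_0\wedge\sqrt N,\qquad T_{n_0,q}\lesssim1,\qquad T_{n_0,q}\,s\log p\lesssim1,\qquad Kn_0\lesssim N. \tag{3}$$
Those authors note that Poisson and log-linear models may fall outside their assumptions, and that the rate may then be slower.

### 1.1 Related work

Transfer learning with sparse contrasts was developed by Bastani (2021) and Li et al. (2022). Tian and Feng (2023) treat GLMs with $q=1$. They obtain (2) under a similarity condition on the Hessians, and their Poisson result needs bounded covariates and bounded conditional means. He et al. (2024) allow heterogeneous sub-Gaussian designs in linear models with Gaussian errors. Their optimal rate needs $n_0\gtrsim s\log p$ and $n_k\gtrsim K^2s\log p$. He et al. (2026) treat M-estimators through a fused penalty and a constraint based on the target data. They reach the minimax rate under weaker conditions and rule out negative transfer.

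Robust transfer methods include the quantile regression of Huang et al. (2022), which does not target the conditional mean, and the two-step Huber estimator of Wang et al. (2024) for linear models. Tian et al. (2026) study contamination in multi-task learning. Chakraborty and Maity (2026) study the cost of adapting to unknown source biases. To our knowledge, the minimax rate of sparse transfer learning under moment conditions has not been determined.

For a single task with a fixed design, Sun et al. (2020) obtain the squared error $s(\log p/n)^{2-2/\alpha}$ by adaptive Huber regression. Fan et al. (2021) truncate the data. Descent along robust gradient estimates is studied by Prasad et al. (2020), Liu et al. (2019), Merad and Gaïffas (2023) and Zhou et al. (2026). We use truncation and robust gradients in the same spirit.

### 1.2 Our contributions

Let $\varepsilon$ be the contamination level, and define
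$$\kappa_q=\frac{4(\alpha-1)}{2\alpha-q(2-\alpha)},\qquad\text{so that}\quad\kappa_0=2-\frac2\alpha .$$
For $Kn_0\le N$, we show that the minimax squared error has order
$$\Big(\frac{s\log p}{N}+\varepsilon\Big)^{\kappa_0}+h^2\wedge T_{n_0,q}^{\kappa_q}\wedge\Big(\frac{s\log p}{n_0}\Big)^{\kappa_0}, \tag{4}$$
capped at a constant. The upper bound requires that each study has at least a multiple of $\log N$ observations, and that $K$ and $\log N$ are at most polynomial in $p$.

* At $\alpha=2$ and $\varepsilon=0$, we obtain (2) without sub-Gaussian tails, without a bound on $\ddot\psi$, and without the first three conditions in (3). In particular, $n_0$ may be far smaller than $s$.
* For $\alpha<2$ or $\varepsilon>0$, we prove matching upper and lower bounds of order (4). The estimator does not use $s$, $h$, $q$ or $\varepsilon$. It runs in time $O(Np\log N)$ when only responses are contaminated. An exponential-time variant attains the same rate with contaminated covariates.
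* If $\alpha$ is also unknown, an extra term $(\log p/n_0)^{\kappa_0}$ suffices, and it cannot be reduced in general. A single task has no such loss.

### 1.3 Organization

Section 2 constructs the estimator. Section 3 gives the upper and lower bounds. Section 4 treats contaminated covariates, and Section 5 treats an unknown moment order. All proofs are in the Appendix.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm and put $\pi_k=n_k/N$. The maps $\phi_t(z)=(-t)\vee(z\wedge t)$ and $S_t(z)=z-\phi_t(z)$ are truncation and soft thresholding. Both act on vectors coordinatewise. The map $\Pi_c$ is the projection onto the Euclidean ball with center $c$ and radius $R$. Following the ideal risk of Donoho and Johnstone (1994), let
$$\Phi(\theta,t)=\Big\{\sum_{l=1}^p\theta_l^2\wedge t^2\Big\}^{1/2}.$$
Note that $\Phi(\theta,at)\le a\Phi(\theta,t)$ for $a\ge1$. Throughout, $p\ge2$, $K\ge1$ and $s\ge1$ are integers, and $h$ is an integer when $q=0$.

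## 2 Transfer learning via truncated scores

### 2.1 Model setup

All observations are independent. In study $k$, the covariate has its distribution under $P_k$, and
$$y\mid x\ \sim\ (1-\varepsilon)P_k(\cdot\mid x)+\varepsilon Q_k(\cdot\mid x), \tag{5}$$
where $\varepsilon\in[0,1]$ and $Q_k$ is arbitrary. The law $P_k$ need not belong to an exponential family. Define the residual and the population score by
$$\xi(w)=\dot\psi(x^\top w)-y,\qquad g_k(w)=\mathbb E_k[x\,\xi(w)].$$

The algorithms use a center $b_0$, a radius $R$ and a regularity constant $M\ge1$, all specified in Section 3. They also use a confidence parameter $L\ge\log(pK\log N)$.

### 2.2 Rationale from moment equations

Like Li et al. (2024), we use the equation $g_k(w^{(k)})=0$ to learn the $k$-th contrast, and the pooled equation $\sum_k\pi_kg_k(w^{(k)})=0$ to learn $\beta$. Two difficulties arise.

First, skewed errors make robust score estimates biased, and the biases need not cancel across studies. We therefore truncate twice. Truncating the scalar residual creates a bias whose *Euclidean* norm is free of the dimension. Truncating the coordinates of the score then gives concentration in the sup-norm. The second truncation is done at one level within a study and at a higher level in the pooled equation.

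Second, adding a vector to $\beta$ and subtracting it from every contrast leaves the auxiliary equations unchanged. Only the target detects this change, and its weight $\pi_0$ may be tiny. Raising that weight would bring in the noise of the small sample. We instead give a constant weight to the *soft-thresholded* target score. The part removed by thresholding is small in the sup-norm, so the thresholds on the contrasts can absorb it. Lemma A.2 turns this observation into a contraction that needs no property of the empirical Hessians.

### 2.3 Estimation of the target parameter

Set
$$\eta=M^{-4},\qquad \zeta=(72M^7)^{-1},\qquad \chi=(864M^{12})^{-1},\qquad J=\lceil\chi^{-1}\log N\rceil,$$
and let $A\ge1$ be a sufficiently large constant depending only on $M$. These constants are not optimized. We assume throughout Sections 2 to 5, except in the lower bounds, that
$$\min_k n_k\ge4J. \tag{6}$$
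From study $k$, take disjoint batches $I_{k1},\dots,I_{kJ}$ of sizes $n_{kj}=\lceil n_k/(8j^2)\rceil$. By (6), they use less than half of each study. The largest batch is used last, as in multi-stage stochastic optimization (Agarwal et al., 2012).

**Algorithm 1: transfer learning via truncated scores**

*Input:* the batches, a truncation level $\tau\ge1$ and a variance level $\nu\ge1$. *Output:* $\hat\beta_{\tau,\nu}$.

Start at $b=b_0$ and $d_0=\dots=d_K=0$. For $j=J,J-1,\dots,1$, carry out two steps.

*Step 1.* Put $\lambda=j\sqrt{\nu L/N}$ and $\lambda_k=j\sqrt{\nu L/n_k}$. For $i\in I_{kj}$, let
$$U_{ki}=x_i^{(k)}\,\phi_\tau\big(\dot\psi((x_i^{(k)})^\top(b+d_k))-y_i^{(k)}\big).$$
Compute
$$\hat g_k=\frac1{n_{kj}}\sum_{i\in I_{kj}}\phi_{\nu/\lambda_k}(U_{ki})\quad(0\le k\le K),\qquad \hat g=\sum_{k=0}^K\frac{\pi_k}{n_{kj}}\sum_{i\in I_{kj}}\phi_{\nu/\lambda}(U_{ki}). \tag{7}$$

*Step 2.* Keep $d_0=0$ and update
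$$\begin{aligned}b&\leftarrow\Pi_{b_0}S_{\zeta A\lambda}\big(b-\zeta\{\hat g+\eta S_{A\lambda_0}(\hat g_0)\}\big),\\ d_k&\leftarrow\Pi_0S_{\zeta A(\lambda_k+2\lambda_0)}(d_k-\zeta\hat g_k),\qquad 1\le k\le K.\end{aligned} \tag{8}$$

Return the final $b$.

Each observation enters at most one round, so the cost is $O(Np)$. Let $\hat\beta^0_{\tau,\nu}$ be the target-only version. It uses the same $J$, $L$ and target batches, with no auxiliary studies, $\pi_0=1$ and $\lambda=\lambda_0$.

We compare candidates on the unused half of the target sample by a median-of-means tournament (Birgé, 2006; Lugosi and Mendelson, 2020). For a finite set $\mathcal C$ and $t>0$, define $\mathrm{Select}(\mathcal C,t)$ as follows. Let $m=\lfloor t/200\rfloor$. If $m=0$, return any candidate. Otherwise form $\lfloor n_0/(2m)\rfloor$ disjoint blocks of size $m$, and use the loss $\ell(c)=\psi(x^\top c)-yx^\top c$. Write $c'\preceq c$ if the total loss of $c'$ is at most that of $c$ on at least half of the blocks. Return a minimizer over $c\in\mathcal C$ of
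$$\max\{\|c-c'\|:c'\in\mathcal C,\ c'\preceq c\}.$$

Finally, we choose $\tau$ from $\mathcal G=\{1,2,4,\dots\}\cap[1,N]$ by the method of Lepski (1991).

**Algorithm 2: adaptive choice of the truncation level**

*Input:* the data, $\alpha$, and a sufficiently large constant $C_1=C_1(M,R)$. *Output:* $\hat\beta$.

*Step 1.* For each $\tau\in\mathcal G$, put $\nu=\tau^{2-\alpha}$ and
$$\tilde\beta_\tau=\begin{cases}\mathrm{Select}(\{\hat\beta_{\tau,\nu},\hat\beta^0_{\tau,\nu}\},\tau^\alpha),&\tau^\alpha\le n_0/L,\\ \hat\beta_{\tau,\nu},&\text{otherwise.}\end{cases}$$

*Step 2.* Let $\hat\tau$ be the largest $\tau\in\mathcal G$ such that $\|\tilde\beta_\tau-\tilde\beta_{\sigma}\|\le2C_1\sigma^{1-\alpha}$ for all $\sigma\in\mathcal G$ with $\sigma\le\tau$. Return $\hat\beta=\tilde\beta_{\hat\tau}$.

## 3 Theoretical guarantees for estimation

We impose three conditions. The last two are required for every $0\le k\le K$ and every $w$ with $\|w-w^{(k)}\|\le4R$.

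**Condition 3.1 (Localization).** $\|\beta-b_0\|\le R$ and $\max_k\|\delta^{(k)}\|\le R$.

**Condition 3.2 (Population curvature).** $g_k(w)^\top(w-w^{(k)})\ge\|w-w^{(k)}\|^2/M$ and $\|g_k(w)\|\le M\|w-w^{(k)}\|$.

**Condition 3.3 (Moment of order $\alpha$).** For every unit vector $v$,
$$\mathbb E_k\big[\{1+(v^\top x)^2\}\{1+|\xi(w)|^\alpha\}\big]\le M.$$

For bounded parameters, Condition 3.1 holds with $b_0=0$. The program of Li et al. (2024) likewise confines the contrasts to a Euclidean ball and uses a pilot estimate. In their regime, $b_0$ can be the Lasso fitted on a separate part of the target sample (Negahban et al., 2012), and $\|\beta\|$ need not be bounded.

**Lemma 3.1 (Sufficient conditions).** *Assume (1), and that $\ddot\psi>0$ with $\log\ddot\psi$ Lipschitz. Suppose that $\mathbb E_k[\{1+(v^\top x)^2\}|\xi(w^{(k)})|^\alpha]\le C$ for all $k$ and all unit $v$. Suppose also that one of the following holds for all $k$ and all unit $v$, with $c>0$:*

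*(a) $\ddot\psi\le C$, $\ \mathbb E_k|v^\top x|^{2+\alpha}\le C$, and $\mathbb E_k[\ddot\psi(x^\top w^{(k)})(v^\top x)^2]\ge c$;*

*(b) $\|w^{(k)}\|\le C$, the sub-Gaussian norm of $v^\top x$ is at most $C$, and $\mathbb E_k(v^\top x)^2\ge c$.*

*Then Conditions 3.2 and 3.3 hold with $M$ depending only on $c$, $C$, $R$ and $\psi$.*

The three regularity conditions of Li et al. (2024) imply case (a) with $\alpha=2$. Case (b) allows $\psi(z)=e^z$.

The parameter space is
$$\Theta_q(s,h)=\Big\{(\beta,\delta^{(1)},\dots,\delta^{(K)}):\|\beta\|_0\le s,\ \max_k\|\delta^{(k)}\|_q\le h\Big\}.$$
Let $\mathcal P_{\alpha,\varepsilon,q}(s,h)$ be the set of models (1) and (5) that have parameters in $\Theta_q(s,h)$ and satisfy Conditions 3.1–3.3. From now on, $T_{n,q}$ is defined as in (2) with $L$ in place of $\log p$. Put
$$\mathcal R=1\wedge\Big[\Big(\frac{sL}N+\varepsilon\Big)^{\kappa_0}+h^2\wedge T_{n_0,q}^{\kappa_q}\wedge\Big(\frac{sL}{n_0}\Big)^{\kappa_0}\Big].$$

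**Theorem 3.1 (Convergence rate of $\hat\beta$).** *Let $\alpha\in(1,2]$ and $q\in[0,1]$. Assume (6) and $Kn_0\le N$. For every model in $\mathcal P_{\alpha,\varepsilon,q}(s,h)$, with probability at least $1-e^{-L}$,*
$$\|\hat\beta-\beta\|^2\le C\,\mathcal R,$$
*where $C$ depends only on $M$ and $R$. If $Kn_0>N$, the same bound holds with $T_{N/K,q}$ in place of $T_{n_0,q}$.*

**Remark 3.1.** Let $\hat\beta^{[s]}$ keep the $s$ entries of $\hat\beta$ of largest magnitude. Then $\|\hat\beta^{[s]}-\hat\beta\|\le\|\beta-\hat\beta\|$, so
$$\|\hat\beta^{[s]}-\beta\|_1\le2\sqrt{2s}\,\|\hat\beta-\beta\|\lesssim\sqrt{s\mathcal R}.$$
This extends the $\ell_1$-bound of Li et al. (2024), whose tuning also uses $s$.

One may take $L\asymp\log p$ when $K$ and $\log N$ are at most polynomial in $p$. For $\alpha=2$, every $\kappa_q$ equals one, and Theorem 3.1 with $\varepsilon=0$ gives (2). In particular, take $\psi(z)=e^z$ in Lemma 3.1(b), with $\mathrm{Var}_k(y\mid x)\le C(1+e^{2x^\top w^{(k)}})$. It follows that Poisson and negative binomial regressions admit the full rate (2), even with Gaussian covariates.

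For $\alpha<2$, the rate is faster than the one obtained by substituting the robust noise level $(\log p/n)^{1-1/\alpha}$ for $\sqrt{\log p/n}$ in (2). For example, with $\alpha=3/2$, $q=1$ and $\varepsilon=0$, Theorem 3.1 and this substitution give, respectively,
$$\Big(\frac{s\log p}N\Big)^{2/3}+h^2\wedge\Big(\frac{h^2\log p}{n_0}\Big)^{2/5}\qquad\text{and}\qquad s\Big(\frac{\log p}N\Big)^{2/3}+h^2\wedge h\Big(\frac{\log p}{n_0}\Big)^{1/3}.$$

The next result shows that every term of $\mathcal R$ is needed.

**Theorem 3.2 (Minimax lower bound).** *Let $\ddot\psi>0$ with $\log\ddot\psi$ Lipschitz, and let $b_0=0$. Suppose that $M$ exceeds a constant depending on $\psi$ and $R$. Fix $\gamma\in(0,1)$, and let $p\ge p_0(\gamma)$ and $s\le p^{1-\gamma}$. With $\mathcal R$ evaluated at $L=\log p$,*
$$\inf_{\bar\beta}\ \sup_{\mathcal P_{\alpha,\varepsilon,q}(s,h)}\mathbb P\big(\|\bar\beta-\beta\|^2\ge c\,\mathcal R\big)\ge\frac12,$$
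*where $c>0$ depends only on $\psi$, $R$ and $\gamma$. The bound holds even if all designs are $N(0,I_p)$. For $\alpha=2$ and $\varepsilon=0$, it also holds within the Gaussian, logistic and Poisson families.*

## 4 Estimation with contaminated covariates

We now replace (5) by a weaker assumption. The observations of study $k$ are i.i.d. from any law $P_k'$ within total variation distance $\varepsilon$ of $P_k$, and the studies are independent.

Only (7) needs to change. We use a minimum-distance construction like that of Lugosi and Mendelson (2019). Each of the $K+2$ averages in (7) has weights $a_i$, vectors $U_i$, and a level $\lambda'\in\{\lambda,\lambda_0,\dots,\lambda_K\}$. Put
$$\omega=\lambda'\vee\tau^{1-\alpha},\qquad m=p\wedge\lfloor(\omega/\lambda')^2\rfloor.$$
For each support of size $m$, take a $1/2$-net of the corresponding unit sphere with at most $5^m$ points. Let $\mathcal V$ be the union of these nets. Replace the average by
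$$\operatorname*{arg\,min}_{g\in\mathbb R^p}\ \max_{v\in\mathcal V}\Big|v^\top g-\sum_ia_i\phi_{\nu/\omega}(v^\top U_i)\Big|. \tag{9}$$

**Theorem 4.1 (Convergence rate under total variation contamination).** *With (9) in place of (7), Theorem 3.1 holds under this contamination model.*

This model contains (5), so the rate is optimal by Theorem 3.2. The set $\mathcal V$ can be exponentially large, and we make no claim of efficient computation for (9).

## 5 Aggregation with an unknown moment order

Algorithm 2 uses $\alpha$. To avoid this, aggregate over both tuning parameters:
$$\check\beta=\mathrm{Select}\big(\{\hat\beta_{\tau,\nu},\hat\beta^0_{\tau,\nu}:\tau,\nu\in\mathcal G\},\ n_0/L\big).$$

**Theorem 5.1 (Consequences of aggregation).** *Assume the conditions of Theorem 3.1 with $\varepsilon=0$. With probability at least $1-e^{-L}$,*
$$\|\check\beta-\beta\|^2\le C\{\mathcal R+(L/n_0)^{\kappa_0}\}.$$

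For $L\le n_0$, the extra term is at most $\mathcal R$ if $q=0$ and $h\ge1$, or if $q>0$ and $h\ge(L/n_0)^{1-1/\alpha}$. It is also at most the single-task rate $(sL/n_0)^{\kappa_0}$. The same proof, applied to the target-only candidates, therefore gives adaptation without loss for a single task. With very similar auxiliary studies, the extra term matters and is unavoidable.

**Theorem 5.2 (Price of adaptation).** *Take $\psi$, $b_0$ and $M$ as in Theorem 3.2. Let $\alpha\in(1,2)$, and let $L$ be any number in $[2,n_0]$. There are models $\mathbb P_{\rm light}\in\mathcal P_{2,0,0}(1,1)$, with Gaussian errors, and $\mathbb P_{\rm heavy}\in\mathcal P_{\alpha,0,0}(1,0)$ such that every estimator $\bar\beta$ satisfies*
$$\mathbb P_{\rm light}\big(\|\bar\beta-\beta\|^2\ge c(L/n_0)^{\kappa_0}\big)\ge\tfrac12\qquad\text{or}\qquad\mathbb P_{\rm heavy}\big(\|\bar\beta-\beta\|^2\ge c(L/n_0)^{\kappa_0}\big)>e^{-L}.$$
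*Here $\kappa_0=2-2/\alpha$, and $c>0$ depends only on $R$.*

When the moment order is known, Theorem 3.1 gives the rates $L/n_0$ and $(L/N)^{\kappa_0}$ on these two classes. At confidence $1-e^{-L}$, every estimator thus loses a factor of order at least
$$(n_0/L)^{1-\kappa_0}\wedge(N/n_0)^{\kappa_0}$$
on one of them. The reason is that a discrepancy between the target and the auxiliary studies has two explanations. It may be a real contrast, or the target sample may have missed a rare large response.

## Appendix: Proofs

### A.1 A deterministic contraction

**Lemma A.1.** *If $\|e\|_\infty\le t$, then the $l$-th coordinate of $S_t(z+e)$ lies between $0$ and $z_l$, and is within $2t$ of $z_l$. Consequently, for every $\theta$,*
$$\|S_t(z+e)-\theta\|\le\|z-\theta\|+\Phi(\theta,2t).$$

*Proof.* By symmetry, take $z_l\ge0$. Then $-t\le z_l+e_l\le z_l+t$, so $0\le S_t(z_l+e_l)\le z_l$. Thresholding moves a number by at most $t$, which gives the distance $2t$. Hence $|S_t(z_l+e_l)-\theta_l|$ is at most $|z_l-\theta_l|\vee|\theta_l|$, and also at most $|z_l-\theta_l|+2t$. It is therefore at most $|z_l-\theta_l|+(|\theta_l|\wedge2t)$. Apply the triangle inequality. ∎

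Let $\mathcal E(t,\rho)=\{e+f:\|e\|_\infty\le t,\ \|f\|\le\rho\}$. For an iterate of Algorithm 1, write $g_k=g_k(b+d_k)$ and $\bar g=\sum_{k=0}^K\pi_kg_k$, and put
$$D^2=\|b-\beta\|^2+\sum_{k=1}^K\pi_k\|d_k-\delta^{(k)}\|^2 .$$
The projections and Condition 3.1 ensure that $\|b+d_k-w^{(k)}\|\le4R$ at every iterate.

**Lemma A.2.** *Assume Conditions 3.1 and 3.2. Suppose that*
$$\hat g-\bar g\in\mathcal E(A\lambda,\rho),\qquad \hat g_k-g_k\in\mathcal E(A\lambda_k,\rho)\quad(0\le k\le K). \tag{10}$$
*Then the value $D_+$ after the update (8) satisfies*
$$D_+\le(1-\chi)D+3\rho+\Phi(\beta,2A\lambda)+\Big\{\sum_{k=1}^K\pi_k\Phi^2\big(\delta^{(k)},6A(\lambda_k\vee\lambda_0)\big)\Big\}^{1/2}.$$

*Proof.* Put $u=b-\beta$, $v_k=d_k-\delta^{(k)}$ and $z_k=u+v_k$, so that $v_0=0$. Let $Z^2=\sum_{k=0}^K\pi_k\|z_k\|^2$. Then
$$Z\le\sqrt2D,\qquad D^2\le3(\|u\|^2+Z^2).$$

Write $\hat g=\bar g+e+f$ and $\hat g_k=g_k+e_k+f_k$ according to (10). Soft thresholding is nonexpansive, so Lemma A.1 gives
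$$S_{A\lambda_0}(\hat g_0)=g_0-a+f_0',$$
where $\|f'_0\|\le\rho$, $\|a\|_\infty\le2A\lambda_0$, and
$$\|a\|\vee\|g_0-a\|\le\|g_0\|\le M\|u\|.$$
Define
$$G_b=\bar g+\eta(g_0-a),\qquad G_k=g_k-\eta a\quad(k\ge1).$$
The arguments of the outer thresholding maps in (8) are
$$\{b-\zeta G_b-\zeta(f+\eta f_0')\}-\zeta e\qquad\text{and}\qquad\{d_k-\zeta G_k-\zeta f_k\}-\zeta(e_k+\eta a).$$
In each case, the sup-norm of the term outside the braces is at most the threshold. The projections do not increase the distance to the true parameters. By Lemma A.1, Minkowski's inequality and $\zeta,\eta\le1$, it therefore suffices to prove
$$\|u-\zeta G_b\|^2+\sum_{k\ge1}\pi_k\|v_k-\zeta G_k\|^2\le(1-\chi)^2D^2. \tag{11}$$

Since $u+\sum_{k\ge1}\pi_kv_k=\sum_{k\ge0}\pi_kz_k$, Condition 3.2 gives
$$\begin{aligned}G_b^\top u+\sum_{k\ge1}\pi_kG_k^\top v_k&=\sum_{k\ge0}\pi_kg_k^\top z_k+\eta g_0^\top u-\eta a^\top\sum_{k\ge0}\pi_kz_k\\&\ge\frac{Z^2+\eta\|u\|^2}M-\eta M\|u\|Z\\&\ge\frac{Z^2+\eta\|u\|^2}{2M}\ \ge\ \frac{D^2}{6M^5}.\end{aligned}$$
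Here we used $\eta M\|u\|Z\le\eta\|u\|^2/(2M)+\eta M^3Z^2/2$ and $\eta=M^{-4}$.

Both $\|G_b\|$ and $(\sum_{k\ge1}\pi_k\|G_k\|^2)^{1/2}$ are at most $M(Z+\|u\|)$. The sum of their squares is thus at most $2(1+\sqrt2)^2M^2D^2\le12M^2D^2$. The left side of (11) is at most
$$\Big(1-\frac\zeta{3M^5}+12M^2\zeta^2\Big)D^2=(1-2\chi)D^2\le(1-\chi)^2D^2.\qquad∎$$

### A.2 The error of Algorithm 1

**Lemma A.3.** *Let $W_i$ be independent, with $|W_i|\le\nu/\omega$ and $\mathbb EW_i^2\le2M\nu$. Let $a_i\ge0$ sum to one, with $a_i\le8\lambda'^2/(\nu L)$. For $t\ge1$,*
$$\mathbb P\Big(\Big|\sum_ia_i(W_i-\mathbb EW_i)\Big|>17Mt\omega\Big)\le2\exp(-tL\omega^2/\lambda'^2).$$

*Proof.* The variance of the sum is at most $V=16M\lambda'^2/L$, and each summand is bounded by $B=16\lambda'^2/(\omega L)$. By Bernstein's inequality, the deviation is at most $\sqrt{2Vz}+2Bz/3$ with probability at least $1-2e^{-z}$. For $z=tL\omega^2/\lambda'^2$, this equals $(\sqrt{32Mt}+32t/3)\omega\le17Mt\omega$. ∎

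The weights in (7) meet this requirement, because $1/n_{kj}\le8j^2/n_k$ and $\pi_k/n_{kj}\le8j^2/N$. We also note that (6) and the choice of $L$ imply $L\ge2$ and $|\mathcal G|\le2\log N\le e^L$.

**Lemma A.4.** *Assume (5), (6) and Conditions 3.1–3.3. Let $1\le\tau\le N$, $\varepsilon\le\tau^{-\alpha}$ and $\nu\ge\tau^{2-\alpha}$. Each of the following holds with probability at least $1-e^{-5L}$, with $C=C(M,R)$:*
$$\|\hat\beta_{\tau,\nu}-\beta\|^2\le C\Big\{\tau^{2-2\alpha}+\Phi^2\Big(\beta,\sqrt{\tfrac{\nu L}N}\Big)+\sum_{k=1}^K\pi_k\Phi^2\Big(\delta^{(k)},\sqrt{\tfrac{\nu L}{n_0\wedge n_k}}\Big)\Big\}, \tag{12}$$
$$\|\hat\beta^0_{\tau,\nu}-\beta\|^2\le C\Big\{\tau^{2-2\alpha}+\Phi^2\Big(\beta,\sqrt{\tfrac{\nu L}{n_0}}\Big)\Big\}. \tag{13}$$

*Proof.* Fix a round and condition on the earlier rounds. The iterate is then fixed, and the current batches keep their original law. Write $\xi=\xi(b+d_k)$. We have $|\phi_\tau(\xi)-\xi|\le\tau^{1-\alpha}|\xi|^\alpha$ and $\phi_\tau(\xi)^2\le\tau^{2-\alpha}|\xi|^\alpha$. For a unit vector $v$, Condition 3.3 and the inequality $2|z|\le1+z^2$ give
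$$\begin{aligned}|v^\top(\mathbb EU_{ki}-g_k)|&\le\mathbb E_k\big[|v^\top x|(\tau^{1-\alpha}|\xi|^\alpha+2\varepsilon\tau)\big]\le M\tau^{1-\alpha},\\ \mathbb E(v^\top U_{ki})^2&\le\mathbb E_k\big[(v^\top x)^2(\tau^{2-\alpha}|\xi|^\alpha+\varepsilon\tau^2)\big]\le M\nu.\end{aligned} \tag{14}$$
The first line bounds $\|\mathbb EU_{ki}-g_k\|$. By the second, truncating a coordinate of $U_{ki}$ at $\nu/\lambda'$ changes its mean by at most $M\lambda'$.

Apply Lemma A.3 with $\omega=\lambda'$ to each coordinate of each average in (7). If $A\ge M+17Mt$, then (10) holds in all rounds with $\rho=M\tau^{1-\alpha}$, except with probability $2p(K+2)Je^{-tL}$. Since $p(K+2)J\le C(M)e^L$, a constant $t=t(M)$ makes this at most $e^{-5L}$.

Let $E^2$ be the expression in braces in (12). On the event just described, Lemma A.2 and the scaling property of $\Phi$ give $D_+\le(1-\chi)D+CjE$ in round $j$. Initially $D\le\sqrt2R$, so the final value of $D$ is at most
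$$\sqrt2R(1-\chi)^J+CE\sum_{j\ge1}j(1-\chi)^{j-1}\le\frac{\sqrt2R}N+\frac{CE}{\chi^2}.$$
As $1/N\le\tau^{1-\alpha}\le E$, this proves (12). The same argument with no auxiliary studies proves (13). ∎

### A.3 The selection step

**Lemma A.5.** *Assume Conditions 3.1–3.3. Let the held-out observations be i.i.d. from a law within total variation distance $\varepsilon$ of $P_0$. Let $\mathcal C$ be independent of them and lie in the ball of radius $R$ about $b_0$. If $t\le n_0/L$ and $\varepsilon t\le1$, then with probability at least $1-|\mathcal C|e^{-12L}$,*
$$\|\mathrm{Select}(\mathcal C,t)-\beta\|\le C(M,R)\Big\{\min_{c\in\mathcal C}\|c-\beta\|+t^{-(1-1/\alpha)}\Big\}.$$

*Proof.* If $t<200$, the trivial bound $2R$ suffices. Otherwise the block size satisfies $m\ge t/400$ and $m\varepsilon\le1/200$, and there are $B\ge99L$ blocks.

Let $c^*$ be a closest candidate to $\beta$. Put $e=\|c^*-\beta\|$ and $\rho=1024M^2\{e+m^{-(1-1/\alpha)}\}$. Fix $c\in\mathcal C$ with $\Delta=\|c-c^*\|>\rho$, and let
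$$W=\ell(c)-\ell(c^*)=\int_0^1(c-c^*)^\top x\ \xi\big(c^*+z(c-c^*)\big)\,dz .$$
Jensen's inequality and Condition 3.3 give $\mathbb E_0|W|^\alpha\le M\Delta^\alpha$. Integrating Condition 3.2 along the segments from $\beta$ to $c$ and to $c^*$ gives
$$\mathbb E_0W\ge\frac{\|c-\beta\|^2}{2M}-\frac{Me^2}2\ge\frac{\Delta^2}{16M}>64M\Delta\, m^{-(1-1/\alpha)}. \tag{15}$$

For independent centered variables and $1\le\alpha\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum X_i|^\alpha\le2\sum\mathbb E|X_i|^\alpha$. So the mean of $W$ over an uncontaminated block has centered $\alpha$-th moment at most $8Mm^{1-\alpha}\Delta^\alpha$. By (15) and Markov's inequality, this mean is positive with probability at least $7/8$.

An observed block can be coupled to equal an uncontaminated one with probability at least $1-m\varepsilon$. Its mean is therefore positive with probability at least $3/4$. Hoeffding's inequality gives $\mathbb P(c\preceq c^*)\le e^{-B/8}\le e^{-12L}$.

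Outside the union of these events, the selection criterion is at most $\rho$ at $c^*$, and hence also at the selected point $\hat c$. At least one of $\hat c\preceq c^*$ and $c^*\preceq\hat c$ holds. In either case $\|\hat c-c^*\|\le\rho$. ∎

### A.4 Proofs of the upper bounds

**Proof of Theorem 3.1.** Let $T=T_{n_0\wedge(N/K),q}$, and let $r^2$ be $\mathcal R$ computed with this $T$. All estimates lie within $2R$ of $\beta$, so we may assume $r<1$. Since $r\ge N^{-(1-1/\alpha)}$, we have $r^{-1/(\alpha-1)}\in[1,N]$. Let $\tau_*$ be the largest element of $\mathcal G$ not exceeding this number. Then
$$r\le\tau_*^{1-\alpha}\le2r.$$

Fix $\tau\in\mathcal G$ with $\tau\le\tau_*$, and put $\nu=\tau^{2-\alpha}$. From $r^2\le\tau^{2-2\alpha}$ we get $sL/N+\varepsilon\le\tau^{-\alpha}$. Thus Lemma A.4 applies, and
$$\Phi^2(\beta,\sqrt{\nu L/N})\le s\nu L/N\le\tau^{2-2\alpha}.$$
Let $H$ be the sum over $k$ in (12). At least one of the following three cases occurs.

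*Case 1: $h^2\le r^2$.* Then $H\le\max_k\|\delta^{(k)}\|^2\le h^2\le\tau^{2-2\alpha}$. For $q=0$ this uses that $h<1$ forces $h=0$.

*Case 2: $T^{\kappa_q}\le r^2$.* Then $T\le\tau^{-\alpha+q(2-\alpha)/2}$. We have $\Phi^2(\delta^{(k)},t)\le h^qt^{2-q}$ for $q>0$, and $\Phi^2(\delta^{(k)},t)\le ht^2$ for $q=0$. By concavity,
$$\sum_{k\ge1}\pi_k(n_0\wedge n_k)^{-(1-q/2)}\le(1/n_0+K/N)^{1-q/2}.$$
Hence $H\le2\nu^{1-q/2}T\le2\tau^{2-2\alpha}$.

*Case 3: $(sL/n_0)^{\kappa_0}\le r^2$.* Then $\tau^\alpha\le n_0/(sL)$. So Algorithm 2 calls Select at this $\tau$, and the right side of (13) is at most $2C\tau^{2-2\alpha}$.

In Cases 1 and 2, $\hat\beta_{\tau,\nu}$ has error at most $C\tau^{1-\alpha}$. In Case 3, the same is true of $\hat\beta^0_{\tau,\nu}$. Whenever Select is called, Lemma A.5 with $t=\tau^\alpha$ preserves this order. Therefore, for $C_1$ large enough,
$$\|\tilde\beta_\tau-\beta\|\le C_1\tau^{1-\alpha}\qquad\text{for all }\tau\in\mathcal G,\ \tau\le\tau_*,$$
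except with probability $2|\mathcal G|(e^{-5L}+e^{-12L})\le e^{-L}$. On this event, $\tau_*$ passes the test in Step 2 of Algorithm 2. Hence $\hat\tau\ge\tau_*$, and
$$\|\hat\beta-\beta\|\le\|\tilde\beta_{\hat\tau}-\tilde\beta_{\tau_*}\|+\|\tilde\beta_{\tau_*}-\beta\|\le3C_1\tau_*^{1-\alpha}\le6C_1r.\qquad∎$$

**Proof of Theorem 4.1.** Lemma A.5 already covers this model. It remains to verify (10) with $\rho=C\tau^{1-\alpha}$, when $\nu=\tau^{2-\alpha}$ and $\varepsilon\le\tau^{-\alpha}$.

Condition on the earlier rounds. Consider one of the $K+2$ averages, and let $g$ be the population score that it estimates. For $v\in\mathcal V$, put $W_i=\phi_{\nu/\omega}(v^\top U_i)$. Under $P_k$, (14) gives $\mathbb EW_i^2\le M\nu$ and $|\mathbb EW_i-v^\top g_k|\le2M\omega$.

We have $\varepsilon\nu\le\tau^{2-2\alpha}\le\omega^2$. Passing from $P_k$ to $P'_k$ therefore changes the mean by at most $2\varepsilon\nu/\omega\le2\omega$, and the second moment by at most $\varepsilon\nu^2/\omega^2\le\nu$. So Lemma A.3 applies.

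Moreover, $|\mathcal V|\le(5p)^m\le\exp(3L\omega^2/\lambda'^2)$. Use Lemma A.3 with $t+3$ in place of $t$, and take a union bound. With probability at least $1-2e^{-tL}$, the objective in (9) is at most $C'\omega$ at $g$, where $C'=2M+2+17M(t+3)$.

The error $e$ of the minimizer then satisfies $\max_{v\in\mathcal V}|v^\top e|\le2C'\omega$. By the net property, its $m$ largest entries have Euclidean norm at most $4C'\omega$.

* If $\omega=\lambda'$, this gives $\|e\|_\infty\le4C'\lambda'$.
* Otherwise those $m$ entries have norm at most $4C'\tau^{1-\alpha}$. Any remaining entry is at most $4C'\omega/\sqrt m\le6C'\lambda'$ in magnitude.

In both cases $e\in\mathcal E(6C'\lambda',4C'\tau^{1-\alpha})$. With $A\ge6C'$, the proofs of Lemma A.4 and Theorem 3.1 continue unchanged. ∎

**Proof of Theorem 5.1.** Again assume $r<1$, and take $\tau_*$ as above. Choose $\nu_*\in\mathcal G$ with $\tau_*^{2-\alpha}\le\nu_*\le2\tau_*^{2-\alpha}$. Doubling $\nu$ at most doubles the right sides of (12) and (13). By the three cases above, one of $\hat\beta_{\tau_*,\nu_*}$ and $\hat\beta^0_{\tau_*,\nu_*}$ has error at most $Cr$, except with probability $e^{-5L}$. Apply Lemma A.5 with $t=n_0/L$ and $|\mathcal C|\le2e^{2L}$. ∎

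### A.5 Proof of Lemma 3.1

Let $C_\psi$ be the Lipschitz constant of $\log\ddot\psi$. Write $w=w^{(k)}+tu$ with $\|u\|=1$ and $0\le t\le4R$. Put
$$X=u^\top x,\qquad H=\ddot\psi(x^\top w^{(k)}),\qquad \bar H=\int_0^1\ddot\psi(x^\top w^{(k)}+ztX)\,dz.$$
Then $\xi(w)=\xi(w^{(k)})+tX\bar H$, and (1) gives $g_k(w)=t\,\mathbb E_k[xX\bar H]$. Also $|\log(\bar H/H)|\le4RC_\psi|X|$.

In case (a), $H$ and $\bar H$ are bounded. In case (b), $H$, $\bar H$ and $1/H$ have bounded moments of every fixed order, because their logarithms are dominated by sub-Gaussian variables. In both cases, Hölder's inequality bounds
$$\mathbb E_k[|v^\top x||X|\bar H],\qquad\mathbb E_k\big[\{1+(v^\top x)^2\}\{1+|X\bar H|^\alpha\}\big],\qquad\mathbb E_k[H|X|^3]$$
by a constant $C'$. The first two bounds give the second part of Condition 3.2, and Condition 3.3.

Next, $\mathbb E_k[HX^2]\ge c'$ for some $c'>0$. This is assumed in (a). In (b) it follows from $(\mathbb E_kX^2)^2\le\mathbb E_k[HX^2]\,\mathbb E_k[X^2/H]$. With $a=2C'/c'$,
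$$g_k(w)^\top(tu)=t^2\mathbb E_k[X^2\bar H]\ge t^2e^{-4RC_\psi a}\,\mathbb E_k[HX^2\mathbf 1\{|X|\le a\}]\ge t^2e^{-4RC_\psi a}c'/2.\qquad∎$$

### A.6 Proofs of the lower bounds

All designs below are $N(0,I_p)$. Put $\mu_w(x)=\dot\psi(x^\top w)-\dot\psi(0)$. Since $|\mu_w(x)|\le\ddot\psi(0)|x^\top w|e^{C_\psi|x^\top w|}$,
$$\mathbb E\mu_w^4\le C\|w\|^4\qquad\text{for }\|w\|\le1. \tag{16}$$
All parameters will have norm at most $c_0\le1\wedge R$, and so will all contrasts. By Lemma 3.1(b), only the moment bound on the errors then needs checking. The use of rare large responses follows Devroye et al. (2016), and the contamination argument is of the type used by Chen et al. (2018).

**Proof of Theorem 3.2.**

*Step 1: a family of laws.* Fix $r\in(0,1]$ and put $\tau=r^{-1/(\alpha-1)}$. For $\|w\|\le r$, define $P_{w,r}$ by
$$y=\dot\psi(0)+\tau(V_+-V_-).$$
Given $x$, the variables $V_\pm$ are independent and Poisson with means $\{r+\mu_w^\pm(x)\}/\tau$, where $\mu_w^\pm$ are the positive and negative parts of $\mu_w$. Then (1) holds with parameter $w$.

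A Poisson variable $V$ with mean $a$ satisfies $\mathbb E|V-a|^\alpha\le\mathbb E|V-a|+\mathbb E(V-a)^2\le3a$. Hence
$$\mathbb E[|\xi(w)|^\alpha\mid x]\le6\tau^{\alpha-1}(2r+|\mu_w|)=6(2+|\mu_w|/r).$$
By (16), the required moment bound holds.

The Kullback–Leibler divergence of $\mathrm{Poi}(a)$ from $\mathrm{Poi}(a')$ is at most $(a-a')^2/a'$. By data processing, for $\|w\|=c_0r$,
$$\mathrm{KL}(P_{w,r}\,\|\,P_{0,r})\le\frac{\mathbb E\mu_w^2}{\tau r}\le Cc_0^2\,r^{2/\kappa_0}. \tag{17}$$

*Step 2: a packing.* For $m\le p/4$, there are at least $\exp\{0.2\,m\log(p/m)\}$ vectors in $\{0,1\}^p$ that have $m$ ones and pairwise Hamming distance at least $m/2$ (Massart, 2007, Lemma 4.10). For $m\le s$, scale them by $c_0r/\sqrt m$ and call the resulting set $\mathcal W$. Its points have norm $c_0r$ and are $c_0r/\sqrt2$ apart, and $\log|\mathcal W|\ge0.2\gamma mL$.

Suppose that $n$ observations have law $P_{w,r}$ with $w\in\mathcal W$, that the law of the others is free of $w$, and that
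$$nr^{2/\kappa_0}\le2mL. \tag{18}$$
By Fano's inequality and (17), every rule for identifying $w$ has maximal error probability at least
$$1-\frac{2Cc_0^2mL+\log2}{0.2\gamma mL}.$$
This is at least $1/2$ for small $c_0$ and large $p$. So every estimator has squared error at least $c_0^2r^2/8$ with probability at least $1/2$, for some $w\in\mathcal W$.

*Step 3: the pooled term.* Give every study the law $P_{w,r}$. Take $m=s$, $n=N$ and $r^2=(1\wedge sL/N)^{\kappa_0}$. The contrasts vanish, and (18) holds.

*Step 4: the contrast term.* Assume $h>0$, and take
$$r^2=1\wedge h^2\wedge T_{n_0,q}^{\kappa_q}\wedge(sL/n_0)^{\kappa_0},\qquad m=1\vee\lfloor n_0r^{2/\kappa_0}/L\rfloor.$$
Then $m\le s$, and (18) holds with $n=n_0$. Give the target the law $P_{w,r}$ and every auxiliary study the law $P_{0,r}$, so that $\delta^{(k)}=-w$. We check that $\|w\|_q\le h$.

For $q=0$, the bound $r^{2/\kappa_0}\le hL/n_0$ gives $m\le h$. For $q>0$, we have $\|w\|_q^q\le r^qm^{1-q/2}$, which is at most $h^q$ if $m=1$. If $m>1$, the identity $q+(2-q)/\kappa_0=2/\kappa_q$ gives
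$$r^qm^{1-q/2}\le r^{2/\kappa_q}(n_0/L)^{1-q/2}\le T_{n_0,q}(n_0/L)^{1-q/2}=h^q.$$

*Step 5: the contamination term.* Assume $\varepsilon>0$. Let $w=c_0\varepsilon^{1-1/\alpha}e_1$, where $e_1$ is the first basis vector. In every study, let $y=\dot\psi(0)+B\mu_w(x)/\varepsilon$, where $B$ is Bernoulli$(\varepsilon)$ and independent of $x$. Then
$$\mathbb E[|\xi(w)|^\alpha\mid x]\le2\varepsilon^{1-\alpha}|\mu_w|^\alpha.$$
By (16), this is an admissible model with parameter $w$ and $Q_k=P_k$. It is also a contamination, in the sense of (5), of the model $y=\dot\psi(0)$ with parameter $0$. The data have the same law under both descriptions. Under one of them, the error is at least $\|w\|/2$ with probability at least $1/2$.

Since $\kappa_0\le1$, the rate $\mathcal R$ is at most the sum of the rates in Steps 3, 4 and 5. The largest of the three proves the bound.

Finally, let $\alpha=2$ and $\varepsilon=0$, and take $P_{w,r}$ to be the Gaussian, logistic or Poisson GLM with unit dispersion. Its conditional variance is $\ddot\psi(x^\top w)$, so the moment bound holds. Its symmetrized divergence from $P_{0,r}$ is $\mathbb E[\mu_w(x)\,x^\top w]\le C\|w\|^2$, so (17) holds. Steps 2–4 apply as before. ∎

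**Proof of Theorem 5.2.** Put $\theta=(L-1)/(2n_0)\le1/2$ and $w=(1\wedge R)\theta^{1-1/\alpha}e_1$. Let $G$ denote independent standard normal noise. In both models, the auxiliary responses are $y=\dot\psi(0)+G$.

Under $\mathbb P_{\rm light}$, the target response is $y=\dot\psi(x^\top w)+G$. Thus $\beta=w$, and each contrast has one nonzero entry.

Under $\mathbb P_{\rm heavy}$, each target response has that same form with probability $1-\theta$. With probability $\theta$, it is
$$y=\dot\psi(0)-\frac{1-\theta}\theta\mu_w(x)+G.$$
Its conditional mean is $\dot\psi(0)$, so $\beta=0$ and all contrasts vanish. Also
$$\mathbb E[|\xi(0)|^\alpha\mid x]\le2+4\theta^{1-\alpha}|\mu_w|^\alpha,$$
so the model is admissible by (16).

For every event $F$, the mixture representation gives
$$\mathbb P_{\rm heavy}(F)\ge(1-\theta)^{n_0}\,\mathbb P_{\rm light}(F)\ge e^{1-L}\,\mathbb P_{\rm light}(F).$$
Take $F=\{\|\bar\beta-w\|<\|w\|/2\}$, and note that $\|w\|^2/4\ge c(L/n_0)^{\kappa_0}$. If $\mathbb P_{\rm light}(F)\le1/2$, the first alternative holds. Otherwise $\mathbb P_{\rm heavy}(F)>e^{-L}$. On $F$ we have $\|\bar\beta\|>\|w\|/2$, so the second alternative holds. ∎
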